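# A Square-Root Law for Tracking Time-Varying Finite Sums via Incremental Inexact Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner must follow the minimizer of the average of $N$ convex $L$-smooth costs while polling only $b$ of the $N$ nodes per round. Each local gradient drifts by at most $\delta$ per round and is reported with error at most $\varepsilon$. The adversary sees the learner's actions but not its polls. Suppose that the average has quadratic growth with modulus $\mu$, and that $\kappa=L/\mu\ge64$. We prove that the minimax steady-state optimality gap, in the worst case over the dimension and the convex domain, is within absolute constant factors of
$$\frac1\mu\Big[\kappa\delta^2\Big(1+\frac{N_{\rm eff}}{b^2}\Big)+\varepsilon^2\Big],\qquad N_{\rm eff}=\min\Big\{N,\ \kappa+\frac{b\Lambda}{\sqrt\kappa\,\delta}\Big\},$$
where $\Lambda^2\in(0,\infty]$ bounds the variance of the local gradients at the optimum. For deterministic learners, cyclic methods included, $N_{\rm eff}$ is replaced by $N^2$. Hence, with exact gradients and no variance bound, order $\sqrt N$ random polls per round are necessary and sufficient to match the best method that polls every node, while a deterministic learner needs order $N$. We also obtain a dynamic regret bound with an optimal drift coefficient, and the minimax rate for slowly drifting convex costs on bounded domains.

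**Index Terms:** Time-varying optimization, incremental gradient methods, variance reduction, dynamic regret, lower bounds.

## I. Introduction

When a network tracks a moving parameter, the cost to be minimized is usually an average of local costs. Collecting every local gradient in every round is expensive. Collecting only a few leaves the learner with fresh information about some nodes and stale information about the rest. A missed measurement cannot be recovered later, because the node has changed in the meantime.

Bedi, Sarma, and Rajawat [1] treat this problem by viewing the sampled gradient as an inexact gradient. Their regret bound becomes sublinear when the sample grows to the whole network. For a fixed sample size, their tracking bound does not vanish as the target slows down. They name two directions that remain: cutting communication, for instance with cyclic incremental updates, and removing the requirement that the gradient vanish at the optimum.

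This paper determines how well any algorithm can track with $b$ polls per round when each local gradient has bounded drift. With exact gradients and no variance bound, the optimal root-mean-square tracking error has order
$$\frac{\delta}{\mu}\sqrt\kappa\,\Big(1+\frac{\sqrt N}{b}\Big)\ \text{ for randomized learners},\qquad \frac{\delta}{\mu}\sqrt\kappa\,\frac Nb\ \text{ for deterministic learners}.$$
Under strong convexity $\delta/\mu$ bounds the speed of the target, so the remaining factor is a lag measured in rounds. For $b=1$ and $N\gg\kappa$, the optimal lag $\sqrt{N\kappa}$ is much shorter than a single pass over the network.

The upper bounds need only quadratic growth of the average cost. They allow constraints, non-unique minimizers, and biased gradient errors, provided the polls are hidden from the adversary. The lower bounds hold for all algorithms when $\kappa\ge64$. They use strongly convex costs in a dimension that is large but independent of the horizon.

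Sec. II gives the model and Sec. III the algorithm. Sec. IV proves the upper bounds and Sec. V the matching lower bounds. Sec. VI treats general convex costs, and Sec. VII draws consequences. The lemmas are proved in the appendices.

### A. Related work

Dynamic regret goes back to [2], and the strongly convex case was studied in [3]. With full gradients, Madden, Becker, and Dall'Anese [4] show that online gradient descent lags by order $\kappa$ rounds, and that a long-step accelerated method attains their lower bound of order $\sqrt\kappa$. For convex costs on compact domains, Kamijima, Marumo, and Takeda [5] obtain a gap of $O(\delta^{2/3})$, again with full gradients. When the gradient noise is drawn afresh in each round [6], [7], the squared tracking error bound of [7] scales as $\delta^{2/3}$. These works do not use the fact that a node can be asked twice. Table I compares the rates.

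For a static strongly convex sum, accelerated variance reduction halves the error with $O(N+\sqrt{N\kappa})$ gradients [8], [9]. Woodworth and Srebro [10] prove the corresponding lower bounds and separate randomized from deterministic methods. Restarting a static method would pay the additive term $N$ again and again, whereas our method pays it once. Continual finite-sum minimization [11] is a different problem, in which old components remain available unchanged.

Several of our tools are borrowed. The descent step is that of [8], [9], with errors handled in the spirit of [12]. The gradient estimator combines stored gradients [13] with recursive differences [14], [15], as ZeroSARAH [16] and SLEDGE [17] do for static problems. It also resembles the rotating panels of survey sampling [18]. Hiding chains by random rotations, and giving their links to unpolled nodes, are ideas from [10]. The present work adapts the estimator to costs that cannot be queried twice at the same instant, and runs it on a slower time scale than the accelerated steps. It also constructs hard instances that respect the drift and variance bounds and stay hard forever.

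**Table I.** Steady-state mean-square tracking error times $\mu^2$, with exact local gradients.

| Reference | Polls per round | Average cost | Bound |
|---|---|---|---|
| [4], gradient descent | $N$ | strongly convex | $O(\kappa^2\delta^2)$ |
| [4], long-step method | $N$ | strongly convex | $O(\kappa\delta^2)$ |
| [1] | $b<N$, random | structured quadratic growth | does not vanish as $\delta\to0$ |
| [7], variance $\Lambda^2$ everywhere | $b$, random | strongly convex | $O((\delta\Lambda^2/b)^{2/3})$ for small $\delta$ |
| This work | $b$, random | quadratic growth | $\Theta(\kappa\delta^2(1+N_{\rm eff}/b^2))$ |
| This work | $b$, deterministic | quadratic growth | $\Theta(\kappa\delta^2N^2/b^2)$ |

**Notations:** The norm $\|\cdot\|$ is Euclidean, and $\mathcal P_{\mathcal X}$ is the projection onto $\mathcal X$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants only.

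## II. Problem Formulation

### A. System model

Let $\mathcal X\subseteq\mathbb R^n$ be closed and convex, and let $1\le b\le N$. In round $k$, node $i$ has a cost $f^i_k$ and a response map $g_k^i$ that approximates $\nabla f_k^i$. The learner plays $x_k\in\mathcal X$, polls at most $b$ nodes, and receives $g_k^i(x_k)$ from each. Only current costs can be queried, and only at the point played.

The adversary chooses the costs and response maps of round $k$ as functions of $x_1,\dots,x_k$. It does not observe the polls. Write
$$f_k=\frac1N\sum_{i=1}^Nf^i_k,\qquad F_k=f_k-\min_{\mathcal X}f_k,\qquad \mathbf{Reg}_K=\sum_{k=1}^KF_k(x_k).$$
The set $\mathcal X_k^\star$ of minimizers of $f_k$ over $\mathcal X$ is assumed nonempty.

### B. Variations and error bounds

**A1. Smoothness:** *Each $f_k^i$ is convex on $\mathbb R^n$ and has an $L$-Lipschitz gradient.*

**A2. Drift:** *$\|\nabla f^i_{k+1}(x)-\nabla f^i_k(x)\|\le\delta_k$ for all $i$ and all $x\in\mathcal X$.*

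**A3. Errors:** *$\|g^i_k(x)-\nabla f^i_k(x)\|\le\varepsilon_k$ for all $i$ and all $x\in\mathcal X$.*

**A4. Heterogeneity:** *$\frac1N\sum_i\|\nabla f_k^i(u)-\nabla f_k(u)\|^2\le\Lambda^2$ for all $u\in\mathcal X_k^\star$.*

The sequences $\delta_k$ and $\varepsilon_k$ are deterministic. The value $\Lambda=\infty$ is allowed and makes (A4) void.

*Remark 1.* Assumption (A2) is the gradient drift of [7], imposed node by node. It does not follow from a bound on the path of the minimizers, as used in [1]. Without some condition on individual nodes, the local costs could be reshuffled in every round, and revisiting a node would be useless.

### C. Problem statement

Following [1], we study two classes of problems.

**$\mathsf P_1$. Quadratic growth:** *$F_k(x)\ge\frac\mu2\operatorname{dist}(x,\mathcal X_k^\star)^2$ on $\mathcal X$, with $\kappa=L/\mu\ge1$.*

**$\mathsf P_2$. Bounded domain:** *$\mathcal X$ lies in the ball of radius $R$ about the origin.*

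For $\delta_k\equiv\delta>0$ and $\varepsilon_k\equiv\varepsilon$, define
$$\mathcal E=\sup_{n,\mathcal X}\ \inf_{\text{learners}}\ \sup_{\text{adversaries}}\ \limsup_{k\to\infty}\mathbb E F_k(x_k).$$
The learner knows the parameters and may use unlimited memory and computation. Let $\mathcal E_{\det}$ be the same quantity for deterministic learners. The goal is to determine both.

## III. Proposed Algorithm

The algorithm is stated for $\mathsf P_1$. It takes an integer $M$ with either $M=N$ or $\kappa\le M<N$. For an absolute constant $C_0\ge2\cdot48^2$, fixed in Sec. IV, set
$$T=\big\lceil C_0\sqrt\kappa\,(1+\sqrt M/b)\big\rceil,\quad m=bT,\quad Q=\lceil M/m\rceil,\quad\theta=\frac{48}T,\quad p=\frac{2\kappa\theta^2}b .$$

If $M=N\le m$, full passes are affordable. The algorithm then runs in *census mode*, with $P=\lceil N/b\rceil\le T$. Otherwise it runs in *panel mode*, with $P=T$. Since $m\ge C_0\sqrt{\kappa M}$, panel mode implies $M\ge\kappa$ and $m\ge C_0\kappa$. It follows that
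$$\kappa\theta^2\le\tfrac14,\qquad\theta+p\le1,\qquad pP\le1,\qquad\text{and, in panel mode,}\quad \kappa Q/m\le2/C_0.\tag{1}$$

Time is divided into epochs, and epoch $j$ has an anchor point $\bar x_j$. In panel mode, the epoch begins with a survey that estimates the full gradient at the anchor.

### A. The survey

There are $m$ *cells*. Cell $c$ has $Q$ vector registers $Y_{c,r}$, initially zero, with $r$ taken modulo $Q$. Each register has a law $\pi_{c,r}$ on the nodes.

- If $M=N$, give each node one register, whose law is the point mass at that node. Give the remaining registers to a dummy node with zero cost and zero response. Put $N'=N$.
- If $M<N$, let every $\pi_{c,r}$ be uniform on the nodes. Put $N'=mQ$.

In both cases,
$$mQ\le2N',\qquad \frac1{N'}\sum_{c,r}\pi_{c,r}(i)=\frac1N\quad\text{for every real node }i.\tag{2}$$

Survey $j$ plays $\bar x_j$ for $T$ consecutive triples of rounds, and each triple serves $b$ cells. During its triple, cell $c$ makes the following three polls **in uniformly random order**.

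1. *Refresh.* Poll a node drawn from $\pi_{c,j}$, obtaining $g^{\rm ref}_{c,j}$.
2. *Close.* Poll the node $I_{c,j}$ opened in the previous survey, obtaining $g^{\rm cl}_{c,j}$.
3. *Open.* Draw a uniform register index $J_{c,j+1}$ and a node $I_{c,j+1}$ from the law of that register. Poll this node and store the response $g^{\rm op}_{c,j}$.

The cell then adds $Q(g^{\rm cl}_{c,j}-g^{\rm op}_{c,j-1})$ to register $J_{c,j}$, and afterwards overwrites register $j$ with $g^{\rm ref}_{c,j}$. The closing poll and the addition are skipped for $j=1$. All draws use fresh randomness. The survey returns
$$v_j=\frac1{N'}\sum_{c,r}Y_{c,r}.$$

The random order is needed because the three polls see different costs. With a fixed order, the mismatch would be a bias that accumulates over $Q$ epochs.

### B. The full method

**Algorithm 1.** Set $\bar x_1=x_1$. For $j=1,2,\dots$:

1. In panel mode, run survey $j$ and set $v=v_j$. If $j<Q$, set $\bar x_{j+1}=\bar x_j$ and end the epoch.
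2. Set $y_0=z_0=\tilde x=\bar x_j$. For $t=1,\dots,T$:
   - In census mode, whenever $P$ divides $t-1$, take a new snapshot. That is, if $t>1$, replace $\tilde x$ by the mean of $y_{t-P},\dots,y_{t-1}$. Then play $\tilde x$ for $P$ rounds, poll every node once, and let $v$ be the mean response.
   - Set $q_t=\theta z_{t-1}+p\tilde x+(1-\theta-p)y_{t-1}$.
   - Draw $b$ independent uniform nodes. Poll them at $\tilde x$ in one round and at $q_t$ in the next. Let $\hat g_t$ be $v$ plus their mean response at $q_t$ minus their mean response at $\tilde x$.
   - Set $z_t=\mathcal P_{\mathcal X}(z_{t-1}-\frac\theta\mu\hat g_t)$ and $y_t=\theta z_t+p\tilde x+(1-\theta-p)y_{t-1}$.
3. Set $\bar x_{j+1}=\frac1T\sum_{t=1}^Ty_t$.

An epoch lasts at most $5T$ rounds. With $M=N$, the algorithm needs no knowledge of $\delta_k$, $\varepsilon_k$, $\Lambda$, or $K$.

## IV. Regret Bounds for $\mathsf P_1$

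Let $k_j$ be the first round of epoch $j$. Define
$$a_j=\mathbb EF_{k_j}(\bar x_j),\qquad d_j=\sum_{k\in\text{epoch }j}\Big(T\delta_k^2+\frac{\varepsilon_k^2}T\Big),\qquad\Delta_j=\sum_{k\in\text{epoch }j}\delta_k,$$
so that $\Delta_j^2\le5d_j$. Put $\Lambda_M^2=\Lambda^2/M$ if $M<N$, and $\Lambda_M=0$ if $M=N$.

Within epoch $j$ we compare everything with the frozen costs $f^i=f^i_{k_j}$ and $f=f_{k_j}$. Write $\hat g_t=\nabla f(q_t)+\xi_t+e_t$, where
$$\xi_t=\frac1b\sum_{i\text{ drawn}}\big(\nabla f^i(q_t)-\nabla f^i(\tilde x)\big)-\nabla f(q_t)+\nabla f(\tilde x).$$
Thus $e_t$ collects the drift, the response errors, and the error in $v$. Let $\bar e_j=\frac1T\sum_t\mathbb E\|e_t\|^2$.

The next two lemmas hold for $\mathsf P_1$ under (A1)–(A4), for every $j\ge Q$. They are proved in Appendix B.

**Lemma 1.** *Let $B_j=6a_j+2\cdot48^2\,\bar e_j/\mu$. Then $\mathbb EF_{k_j}(\bar x_{j+1})\le B_j/48$, and $\mathbb EF_{k_j}(x_k)\le8B_j$ for every round $k$ of epoch $j$.*

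**Lemma 2.** *For an absolute constant $C_1$ that does not depend on $C_0$,*
$$\bar e_j\le C_1\Big(d_j+\Lambda_M^2+\frac1{C_0Q}\sum_{s=j-Q+1}^j(\mu a_s+d_s)\Big).$$

Fix $C_0=\max\{2\cdot48^2,\,768C_1\}$.

**Theorem 1.** *Consider $\mathsf P_1$ under (A1)–(A4).*

*(a) With $M=N$ and $\Gamma=\max_{k\le1+3N/b}\mathbb EF_k(x_1)$, Algorithm 1 satisfies, for every $K$,*
$$\mathbb E\,\mathbf{Reg}_K\lesssim\Big(\frac Nb+T\Big)\Gamma+\frac\kappa\mu\Big(1+\frac N{b^2}\Big)\sum_{k\le K}\delta_k^2+\frac1\mu\sum_{k\le K}\varepsilon_k^2 .$$

*(b) If $\delta_k\le\delta$ and $\varepsilon_k\le\varepsilon$, then for every admissible $M$,*
$$\limsup_{k\to\infty}\mathbb EF_k(x_k)\lesssim\frac1\mu\Big[\kappa\delta^2\Big(1+\frac M{b^2}\Big)+\varepsilon^2+\Lambda_M^2\Big].$$

*Proof.* Let $\langle a\rangle_j$ and $\langle d\rangle_j$ denote averages over epochs $j-Q+1,\dots,j$. Lemma 1 and inequality (6) of Appendix A give
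$$a_{j+1}\le\tfrac14a_j+(192\,\bar e_j+2\Delta_j^2)/\mu.\tag{3}$$
Put $\sigma_j=(d_j+\langle d\rangle_j+\Lambda_M^2)/\mu$. Lemma 2 and the choice of $C_0$ turn (3) into the first inequality below. The second follows from Lemmas 1 and 2 and (6). For $j\ge Q$ and $k$ in epoch $j$,
$$a_{j+1}\le\tfrac14a_j+\tfrac14\langle a\rangle_j+O(\sigma_j),\qquad\mathbb EF_k(x_k)\lesssim a_j+\langle a\rangle_j+\sigma_j.\tag{4}$$

For (b), note that $d_j\le5(T^2\delta^2+\varepsilon^2)$. By (4) the sequence $a_j$ is bounded, and $\limsup a_j\le\frac12\limsup a_j+O(\sup_j\sigma_j)$. The claim follows because $T^2\asymp\kappa(1+M/b^2)$.

For (a), we may freeze the costs and remove the errors after round $K$, since this does not change $\mathbf{Reg}_K$. The first $Q-1$ epochs last at most $3N/b$ rounds in total, and only $x_1$ is played in them. Hence they contribute at most $3N\Gamma/b$, and $a_j\le\Gamma$ for $j\le Q$. Summing the first inequality in (4) gives $\sum_ja_j\lesssim Q\Gamma+\sum_jd_j/\mu$. Now sum the second inequality over the at most $5T$ rounds of each epoch, and use $QT\le N/b+T$. ∎

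The same descent step gives a cyclic method.

**Corollary 1.** *For $\mathsf P_1$ under (A1)–(A3), $\mathcal E_{\det}\lesssim(\kappa\delta^2N^2/b^2+\varepsilon^2)/\mu$.*

*Proof.* Take $T=\lceil96\sqrt\kappa\rceil$, $\theta=48/T$, and $p=0$, and drop the surveys and snapshots. Obtain $\hat g_t$ by playing $q_t$ for $\lceil N/b\rceil$ rounds and averaging one response from every node. The proof of Lemma 1 applies with $\xi_t=0$. Here $\|e_t\|\le\Delta_j+\varepsilon$ and $\Delta_j=T\lceil N/b\rceil\delta$. Inequality (3), Lemma 1, and (6) give the claim. ∎

## V. Optimal Tracking Performance

We now show that these bounds cannot be improved. Dividing the costs by $L$, assume $L=1$ in the constructions.

A *design* consists of positive semidefinite matrices $H^1,\dots,H^N$, indexed by a finite set $V\ni0$. Their absolute row sums are at most $1/4$, and their mean satisfies $\bar H\succeq\mu I$. Let $\mathbf 1_0$ be the unit vector of coordinate $0$, and set
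$$y^\circ=\bar H^{-1}\mathbf 1_0,\qquad\beta^2=\frac1N\sum_i\|H^iy^\circ-\mathbf 1_0\|^2 .$$
Thus $y^\circ$ is the displacement of the minimizer when every node receives a unit push along coordinate $0$.

Polling sets $\mathcal N_1,\mathcal N_2,\dots$ *uncover* the sets $A_0=\emptyset$ and
$$A_t=A_{t-1}\cup\{0\}\cup\{v:\ H^i_{vv'}\ne0\text{ for some }i\in\mathcal N_t,\ v'\in A_{t-1}\}.$$
For an integer $\tau\ge1$ and $\eta>0$, the design is *$(\tau,\eta)$-hard* if $\|y^\circ_{V\setminus A_{\tau-1}}\|\ge\eta$ for all polling sets of size at most $b$. The following lemma is proved in Appendix C.

**Lemma 3.** *Suppose that a design is $(\tau,\eta)$-hard, $\delta\tau\beta<\Lambda$, and $R\ge\delta\tau/\mu$. Let $\mathcal X$ be the ball of radius $R$ in a suitable finite dimension. For every learner there is a fixed sequence of costs satisfying (A1)–(A4), with $\varepsilon=0$ and $\mu$-strongly convex $f_k$, whose minimizers $x_k^\star$ obey*
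$$\limsup_{K\to\infty}\frac1K\sum_{k\le K}\mathbb E\|x_k-x_k^\star\|^2\ge\frac{(\delta\tau\eta)^2}{512}.$$

The main result can now be stated.

**Theorem 2.** *Consider $\mathsf P_1$ under (A1)–(A4), with $\kappa\ge64$ and $\Lambda\in(0,\infty]$. Let $N_{\rm eff}=\min\{N,\ \kappa+b\Lambda/(\sqrt\kappa\delta)\}$. Then*
$$\mathcal E\asymp\frac1\mu\Big[\kappa\delta^2\Big(1+\frac{N_{\rm eff}}{b^2}\Big)+\varepsilon^2\Big],\qquad\mathcal E_{\det}\asymp\frac1\mu\Big[\kappa\delta^2\frac{N^2}{b^2}+\varepsilon^2\Big].$$
*The same expressions give the minimax long-run average regret. Divided by $\mu$, they give the minimax value of $\limsup_k\mathbb E\operatorname{dist}(x_k,\mathcal X_k^\star)^2$.*

*Proof.* For the randomized upper bound, apply Theorem 1(b) with $M=\lceil N_{\rm eff}\rceil$. If $M<N$, then $\Lambda^2/M\le\kappa\delta^2M/b^2$. The deterministic upper bound is Corollary 1. By quadratic growth, it remains to bound the time-averaged squared distance from below. Each summand can be treated separately.

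*Gradient errors.* The two static costs $\frac\mu2x^2\pm\varepsilon x$ on $\mathbb R$ both admit the response $\mu x$. Their minimizers are $\mp\varepsilon/\mu$, which gives the term $\varepsilon^2/\mu^2$.

In the next two designs, the nodes are split into $G\le N$ groups of nearly equal size. Group $h$ holds a fraction $\pi_h\in[\frac1{2G},\frac2G]$ of the nodes.

*Design 1.* Let $G\le\kappa/64$, $\ell=\lfloor\sqrt{\kappa/(64G)}\rfloor$, and $\gamma=(G\ell)^{-1/2}$. The coordinates are $y_0$ and $y_{h,l}$ for $h\le G$ and $1\le l\le\ell$. Write $y_{h,0}=\gamma y_0$. For $i$ in group $h$, set
$$y^\top H^iy=3\mu y_0^2+\frac1{16}\sum_{l=1}^\ell(y_{h,l}-y_{h,l-1})^2 .$$
The absolute row sums are at most $1/4$. Let $\Sigma$ be the sum of all $G\ell$ squared differences. The Cauchy–Schwarz inequality gives $\|y\|^2\le3y_0^2+2\ell^2\Sigma$, while $y^\top\bar Hy\ge3\mu y_0^2+\Sigma/(32G)$. Since $64G\ell^2\le\kappa$, we have $\bar H\succeq\mu I$.

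The vector $y^\circ=(1,\gamma,\dots,\gamma)/(3\mu)$ satisfies $H^iy^\circ=\mathbf 1_0$ for every $i$, so $\beta=0$. A round uncovers at most $\min\{b,G\}$ of the $G\ell$ chain coordinates. The design is therefore hard with
$$\tau=\Big\lceil\frac{G\ell}{2\min\{b,G\}}\Big\rceil,\qquad\eta=\frac1{3\sqrt2\,\mu}.$$
Apply Lemma 3 with $G=1$ and with $G=\min\{N,\lfloor\kappa/64\rfloor\}$. This gives lower bounds of order $\kappa\delta^2/\mu^2$ and $\kappa\delta^2\min\{N,\kappa\}/(b\mu)^2$.

*Design 2.* Let $G=\min\{N,\lfloor b\Lambda/(\sqrt\kappa\delta)\rfloor\}$. Since $N_{\rm eff}\le\min\{N,\kappa\}+G+1$, we still need a bound of order $\kappa\delta^2G/(b\mu)^2$. Design 1 supplies it if $G<\max\{b,\kappa\}$, so assume otherwise.

Use coordinates $y_0,\dots,y_G$, and put $\gamma=\sqrt\mu$. For $i$ in group $h$, set
$$y^\top H^iy=\mu\|y\|^2+\tfrac1{16}(y_h-\gamma y_0)^2 .$$
This is a design, and the equation $\bar Hy^\circ=\mathbf 1_0$ reads
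$$y_h^\circ=\frac{\pi_h\gamma y^\circ_0}{16\mu+\pi_h},\qquad\mu y_0^\circ+\frac\gamma{16}\sum_h\pi_h(\gamma y_0^\circ-y_h^\circ)=1 .$$
Hence $\frac{16}{17\mu}\le y_0^\circ\le\frac1\mu$. Since $\pi_h\le2\mu$, we also get $y_h^\circ\ge\gamma y_0^\circ/(36G\mu)$.

A round uncovers at most $b$ of the coordinates $1,\dots,G$. So the design is hard with $\tau=\lceil G/(2b)\rceil\le G/b$ and $\eta\gtrsim\sqrt{\kappa/G}/\mu$. A variance is at most the mean squared distance to any fixed vector, so $\beta\le\max_i\|H^iy^\circ-\mu y^\circ\|\le\sqrt\kappa/8$. Thus $\delta\tau\beta<\Lambda$, and Lemma 3 gives the required bound.

*Deterministic learners.* If $N<2b$, Design 1 with $G=1$ suffices. Otherwise, Appendix C shows that the conclusion of Lemma 3 holds for deterministic learners with
$$\tau=\lfloor N/(2b)\rfloor\lceil\ell/2\rceil,\qquad\ell=\lfloor\sqrt\kappa/8\rfloor,\qquad\eta=1/(3\sqrt2\,\mu).$$
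This gives the order $\kappa\delta^2N^2/(b\mu)^2$. ∎

## VI. Tracking Bound for $\mathsf P_2$

For slow drift, the same law holds without any growth condition.

**Theorem 3.** *Consider $\mathsf P_2$ under (A1)–(A2), with exact gradients, $\Lambda=\infty$, and $\delta\le LR/(1024N^2)$. Then*
$$\mathcal E\asymp\big(LR^4\delta^2(1+N/b^2)\big)^{1/3},\qquad\mathcal E_{\det}\asymp\big(LR^4\delta^2N^2/b^2\big)^{1/3}.$$

*Proof.* Let $s=1+\sqrt N/b$ in the randomized case and $s=N/b$ in the deterministic case. Define $\kappa=(LR/(\delta s))^{2/3}$ and $\mu=L/\kappa$. Then $\delta s\sqrt\kappa=\mu R$, and the claimed rate has order $\mu R^2$. The bound on $\delta$ gives $\kappa\ge64N$ in the first case and $\kappa\ge64$ in the second.

For the upper bound, add $\frac\mu2\|x\|^2$ to each cost. The original gap exceeds the regularized gap by at most $\mu R^2/2$. By Theorem 1(b) or Corollary 1, the regularized gap is asymptotically $O(\kappa s^2\delta^2/\mu)=O(\mu R^2)$.

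For the lower bound, use Design 1 with $G=1$ if $b\ge\sqrt N$ and with $G=N$ otherwise. For deterministic learners, use the last step of the proof of Theorem 2. In each case $s\sqrt\kappa\lesssim\tau\le s\sqrt\kappa$. Hence $R\ge\delta\tau/\mu$, and the gap is $\gtrsim\mu(\delta\tau/\mu)^2\gtrsim\mu R^2$. ∎

For $N=1$, the exponent $2/3$ agrees with the upper bound in [5].

## VII. Implications of the Results

### 1) Sensor networks with a fixed sample size

Let $f_k^i(x)=\frac12\|E_ix-o_{i,k}\|^2$ on $\mathbb R^n$, where the $o_{i,k}$ are observations and the $E_i$ may be rank deficient. Then $\mathsf P_1$ holds with $\mu$ the least nonzero eigenvalue of $\frac1N\sum_iE_i^\top E_i$. Assumption (A2) asks that $\|E_i^\top(o_{i,k+1}-o_{i,k})\|\le\delta_k$. Theorem 1(a) gives sublinear regret with **one** poll per round whenever $\sum_{k\le K}(\delta_k^2+\varepsilon_k^2)=o(K)$. The sensors may disagree by an arbitrary amount. Over the class $\mathsf P_1$ with $\kappa\ge64$, Theorem 2 shows that the coefficients of both sums are optimal.

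### 2) Arbitrarily large populations

For $\varepsilon=0$, Theorem 2 gives, uniformly in $N$,
$$\mathcal E\lesssim\frac1\mu\Big[\frac{\sqrt\kappa\,\Lambda\delta}b+\kappa\delta^2+\frac{\kappa^2\delta^2}{b^2}\Big].$$
As $\delta\to0$ this is linear in $\delta$, compared with $\delta^{2/3}$ for the stochastic gradient method in [7]. The improvement comes from polling each sampled node at most twice per draw.

### 3) The polls must be hidden

The restriction on the adversary cannot be removed.

**Proposition 1.** *Let $b=L=\mu=1$, $\varepsilon=0$, and $\Lambda=\infty$, and let $N$ be sufficiently large. If the adversary also sees past polls, then $\mathcal E\gtrsim N^{4/3}\delta^2$. With hidden polls, $\mathcal E\lesssim N\delta^2$.*

*Proof.* The second claim is Theorem 1(b). For the first, let $f_k^i(x)=\frac12(x-c_k^i)^2$, $D=\delta\lfloor N/4\rfloor/3$, and $\mathcal X=[-2D,2D]$. Let $w=\lfloor c_0N^{2/3}\rfloor$ for a small constant $c_0$. The adversary repeats a phase with two parts.

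- For $\lfloor N/4\rfloor$ rounds, it moves the $c^i$ linearly to independent values with density $D^{-1}\cos^2(\pi c/2D)$ on $[-D,D]$.
- It then draws a sign $\varsigma$. In each of the next $w$ rounds, it shifts by $\varsigma\delta$ every node not yet polled in this phase.

Reveal to the learner all earlier phases and the final values of the nodes polled in the first part. In the second part, polling a new node returns a fresh sample shifted by at most $w\delta$. The square root of the density has a derivative of $L^2$ norm $\pi/(2D)$. So the squared Hellinger distance between the two signs is $O(w^2\delta^2/D^2)$ per poll, and $O(c_0^3)$ in total. For small $c_0$, the expected posterior variance of $\varsigma$ therefore stays above a positive constant.

At least $N/2$ nodes remain unpolled, and their unshifted values are conditionally independent of $\varsigma$. The expected posterior variance of the minimizer in the last round of the phase is thus $\gtrsim w^2\delta^2$. The errors are bounded, so the reverse Fatou lemma allows the adversary's randomness to be fixed. ∎

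## VIII. Conclusion and Future Work

Under quadratic growth, we determined up to absolute constants the minimax error of tracking a drifting finite sum with $b$ hidden polls per round. Without a variance bound, random polling acts like full information with the drift multiplied by $1+\sqrt N/b$. For deterministic polling the factor is $N/b$.

The constants in Algorithm 1 were chosen for short proofs, and we make no claim about its numerical performance. The lower bounds use high dimension, so better rates may be possible when $n$ is small. Also open are the exact rate against an adversary that sees the polls, and the rate for $\mathsf P_2$ under fast drift.

## Appendix A: Preliminaries

Fix a round and drop its index. Let $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Averaging the standard inequality for smooth convex functions over the nodes gives
$$\frac1N\sum_i\|\nabla f^i(x)-\nabla f^i(y)\|^2\le2LD_f(x,y).\tag{5}$$
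For $x\in\mathcal X$ and a minimizer $u$, optimality gives $\langle\nabla f(u),x-u\rangle\ge0$. Hence $D_f(x,u)\le F(x)$.

Next suppose that $\|\nabla f_k-\nabla f_{k'}\|\le\Delta$ on $\mathcal X$. Let $u$ be the projection of $x\in\mathcal X$ onto $\mathcal X^\star_{k'}$. Then
$$F_{k'}(x)\le f_k(x)-f_k(u)+\Delta\|x-u\|\le F_k(x)+\Delta\sqrt{2F_{k'}(x)/\mu},$$
and therefore
$$F_{k'}(x)\le2F_k(x)+2\Delta^2/\mu.\tag{6}$$

Algorithm 1 makes finitely many finite-valued draws in each round. All expectations in Appendix B are therefore finite.

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $F=F_{k_j}$, and let $u$ be the projection of $\bar x_j$ onto $\mathcal X^\star_{k_j}$. We have $y_t-q_t=\theta(z_t-z_{t-1})$ and $L\theta^2\le\mu/2$. Smoothness at $q_t$, followed by convexity, gives
$$F(y_t)\le pF(\tilde x)-pD_f(\tilde x,q_t)+(1-\theta-p)F(y_{t-1})+\theta\langle\nabla f(q_t),z_t-u\rangle+\tfrac\mu4\|z_t-z_{t-1}\|^2 .$$
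The projection step gives
$$\theta\langle\hat g_t,z_t-u\rangle\le\tfrac\mu2\big(\|z_{t-1}-u\|^2-\|z_t-u\|^2-\|z_t-z_{t-1}\|^2\big).$$
Substitute $\nabla f(q_t)=\hat g_t-\xi_t-e_t$, and note that
$$-\theta\langle\xi_t,z_t-u\rangle-\tfrac\mu4\|z_t-z_{t-1}\|^2\le-\theta\langle\xi_t,z_{t-1}-u\rangle+\theta^2\|\xi_t\|^2/\mu .$$
Given the past, the first term on the right has mean zero. By (5), the second has mean at most $(2\kappa\theta^2/b)D_f(\tilde x,q_t)=pD_f(\tilde x,q_t)$. Put $\phi_t=\mathbb EF(y_t)$, $Z_t=\mathbb E\|z_t-u\|^2$, and $Z=\max_{0\le t\le T}Z_t$. Then
$$\phi_t\le p\,\mathbb EF(\tilde x)+(1-\theta-p)\phi_{t-1}+\tfrac\mu2(Z_{t-1}-Z_t)+\theta\sqrt{Z\,\mathbb E\|e_t\|^2}.$$

Sum this over the first $t$ iterations. Each snapshot $\tilde x$ is used at most $P$ times. Each snapshot after the first is the mean of the preceding $P$ iterates. So the snapshot terms total at most $pPa_j+p\sum_{r<t}\phi_r$. Since $pP\le1$, $\phi_0=a_j$, and $\frac\mu2Z_0\le a_j$, we obtain, for $0\le t\le T$,
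$$\phi_t+\theta\sum_{r<t}\phi_r+\tfrac\mu2Z_t\le3a_j+48\sqrt{\bar e_jZ}\le\tfrac12B_j+\tfrac\mu4Z .$$
Maximizing over $t$ gives $\mu Z\le2B_j$. Hence the left side is at most $B_j$. In particular, $\mathbb EF(\bar x_{j+1})\le B_j/(\theta T)=B_j/48$. Moreover, every $y_t$, every snapshot, and the anchor have expected gap at most $B_j$.

It remains to treat the points $q_t$. Split $F=\lambda+\psi$, where $\lambda(x)=\langle\nabla f(u),x-u\rangle$ and $\psi=D_f(\cdot,u)$. Both parts are nonnegative on $\mathcal X$. Since $\psi$ is nonnegative and $L$-smooth on $\mathbb R^n$,
$$\mathbb E\psi(q_t)\le2\mathbb E\psi(y_t)+L\theta^2\,\mathbb E\|z_t-z_{t-1}\|^2\le2B_j+2\mu Z\le6B_j.$$
The function $\lambda$ is affine, so $\theta\lambda(z_{t-1})\le\lambda(y_{t-1})$. The definition of $q_t$ then gives $\mathbb E\lambda(q_t)\le2B_j$. ∎

*Proof of Lemma 2.* No constant in this proof depends on $C_0$. If iteration $t$ polls in rounds $k$ and $k+1$, then
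$$\|e_t\|\le\|v-\nabla f(\tilde x)\|+2\Delta_j+\varepsilon_k+\varepsilon_{k+1}.$$
The last three terms contribute $O(d_j)$ to $\bar e_j$.

In census mode, $\|v-\nabla f(\tilde x)\|^2\le2\Delta_j^2+\frac8P\sum\varepsilon_k^2$, with the sum over the pass that produced $v$. Each $v$ is used at most $P$ times, so $\bar e_j\lesssim d_j$. It remains to bound the error of $v_j$ in panel mode.

*Step 1: Decomposition.* Let $s_0=j-Q+1$. The increment added in survey $s\in[s_0,j]$ has not been overwritten exactly when $J_{c,s}\in\{s_0,\dots,s-1\}$ modulo $Q$. Let $w_{c,s}$ be the indicator of this event. Then $w_{c,s_0}=0$, and terms that carry this factor are omitted below.

Let $\bar g_{c,s}(i)$ be the mean of $g_k^i(\bar x_s)$ over the three rounds of cell $c$ in survey $s$. For a law $\pi$, let $\bar g_{c,s}(\pi)$ be its expectation over $i\sim\pi$. Then
$$v_j=\frac1{N'}\sum_c\sum_{s=s_0}^j(X_{c,s}-X'_{c,s}),$$
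where
$$X_{c,s}=g^{\rm ref}_{c,s}+Qw_{c,s}\big(g^{\rm cl}_{c,s}-\bar g_{c,s-1}(I_{c,s})\big),\qquad X'_{c,s}=Qw_{c,s}\big(g^{\rm op}_{c,s-1}-\bar g_{c,s-1}(I_{c,s})\big).$$

*Step 2: Orthogonality.* Let $\mathcal F_s$ be generated by all draws made before survey $s$, except the pairs $(J_{c,s},I_{c,s})$. These pairs influence no action until survey $s$ has ended. Hence all actions, costs, and response maps up to the end of survey $s$ are $\mathcal F_s$-measurable. This is where we use that the polls are hidden.

The $X_{c,s}$ are $\mathcal F_{s+1}$-measurable. Given $\mathcal F_s$, they are independent across cells, with means
$$\bar g_{c,s}(\pi_{c,s})+\sum_{r=s_0}^{s-1}\big(\bar g_{c,s}(\pi_{c,r})-\bar g_{c,s-1}(\pi_{c,r})\big).$$
So the centered $X_{c,s}$ are pairwise orthogonal. Summed over $s$, their means telescope to $\sum_r\bar g_{c,j}(\pi_{c,r})$.

Let $\mathcal F'_s$ be generated by all draws made before survey $s$. The $X'_{c,s}$ are $\mathcal F'_s$-measurable. Given $\mathcal F'_{s-1}$, they are independent across cells. They have conditional mean zero because the opening poll occurs in a uniformly random round of the triple. So they too are pairwise orthogonal.

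Put $\bar v=\frac1{N'}\sum_{c,r}\bar g_{c,j}(\pi_{c,r})$. We conclude that
$$\mathbb E\|v_j-\bar v\|^2\le\frac2{N'^2}\sum_{c,s}\Big(\mathbb E\big\|X_{c,s}-\mathbb E[X_{c,s}\mid\mathcal F_s]\big\|^2+\mathbb E\|X'_{c,s}\|^2\Big).\tag{7}$$

*Step 3: Second moments.* Let $\nabla_s^i=\nabla f^i_{k_s}(\bar x_s)$. Let $\omega_{c,s}$ be $\Delta_s$ plus the largest $\varepsilon_k$ in the triple of cell $c$. Every possible response of node $i$ in that triple lies within $\omega_{c,s}$ of $\nabla^i_s$, and $\frac1m\sum_c\omega_{c,s}^2\lesssim d_s$. By (2),
$$\|\bar v-\nabla f_{k_j}(\bar x_j)\|^2\le\Big(\frac2m\sum_c\omega_{c,j}\Big)^2\lesssim d_j.$$
Up to a constant factor, the right side of (7) is at most the sum of three contributions.

1. Replacing the responses by the vectors $\nabla_s^i$ costs $(Q/N')^2\sum_{c,s}\omega_{c,s}^2\lesssim\frac1m\sum_sd_s$.

2. By (2), $\sum_c\Pr(I_{c,s}=i)=N'/(QN)$. The increments therefore cost
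$$\frac Q{N'}\sum_{s>s_0}\frac1N\sum_i\mathbb E\|\nabla^i_s-\nabla^i_{s-1}\|^2\lesssim\frac1m\sum_{s>s_0}\big(L(a_s+a_{s-1})+\kappa d_{s-1}\big).$$
Here we moved $\nabla^i_{s-1}$ to time $k_s$ by (A2), compared both gradients with the gradient at a minimizer of $f_{k_s}$ by (5), and used (6).

3. The choice of the refresh node costs nothing if $M=N$. If $M<N$, then (A4) and (5) bound the variance of $\nabla_s^i$ over a uniform $i$ by $2\Lambda^2+4LF_{k_s}(\bar x_s)$. Since $N'=mQ\ge M$, this costs $O(\Lambda_M^2+\frac Lm\sum_sa_s)$.

Altogether,
$$\mathbb E\|v_j-\nabla f_{k_j}(\bar x_j)\|^2\lesssim d_j+\Lambda_M^2+\frac\kappa m\sum_{s=s_0}^j(\mu a_s+d_s).$$
By (1), $\kappa/m\le2/(C_0Q)$, which completes the proof. ∎

## Appendix C: Proof of Lemma 3 and Its Deterministic Version

Gradients of an exact quadratic would reveal the hidden directions through arbitrarily small inner products. We first modify the quadratic to prevent this, without losing strong convexity.

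Fix a small $\rho>0$. Let $U$ be an $n_0\times|V|$ matrix with orthonormal columns $u_v$, called a *frame*. Define
$$\chi^i(y)=\min_{\|r-y\|_\infty\le\rho}\tfrac12r^\top(I-H^i)r,\qquad\varphi_U^i(x)=\tfrac12\|x\|^2-\chi^i(U^\top x).$$

**Lemma 4.** *(a) Each $\varphi^i_U$ is convex and $1$-smooth, with zero gradient at the origin. Their mean is $\mu$-strongly convex.*

*(b) $\|\nabla\varphi_U^i(Uy)-UH^iy\|\le\rho\sqrt{|V|}$ for all $y$.*

*(c) For $A\subseteq V$, let $A^+=A\cup\{v:H^i_{vv'}\ne0\text{ for some }v'\in A\}$. There is a function of $y_{A^+}$ alone, with values supported on $A^+$, that equals $\nabla\chi^i(y)$ whenever $|y_v|\le\rho/2$ for all $v\notin A$.*

*Proof.* Put $W=I-H^i$, so that $\frac34I\preceq W\preceq I$. As an infimal convolution, $\chi^i$ is convex and differentiable, with gradient $Wr$ at the optimal $r$. This gives (b) and $\nabla\chi^i(0)=0$. The function
$$\tfrac12y^\top Wy-\chi^i(y)=\max_{\|w\|_\infty\le\rho}\big(y^\top Ww-\tfrac12w^\top Ww\big)$$
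is also convex. Hence $\varphi^i_U$ is a convex function plus $\frac12x^\top(I-UU^\top+UH^iU^\top)x$. Since $\frac12\|x\|^2-\varphi_U^i$ is convex as well, (a) follows.

For (c), drop the constraints on $r_v$ for $v\notin A^+$. The relaxed minimizer $r$ depends only on $y_{A^+}$, and $(Wr)_v=0$ for $v\notin A^+$. For such $v$ we have $r_v=\sum_{v'\notin A}H^i_{vv'}r_{v'}$. Under the hypothesis, $|r_{v'}|\le3\rho/2$ on $A^+\setminus A$. So $\zeta=\max_{v\notin A^+}|r_v|$ satisfies $\zeta\le\frac14\max\{\zeta,3\rho/2\}$, which gives $\zeta\le3\rho/8$. The dropped constraints therefore hold, and $Wr$ is the true gradient. ∎

*Proof of Lemma 3.*

*Construction.* Let $S=1+\lceil2R/(\delta\tau)\rceil$. Split $\mathbb R^n$ into $S$ orthogonal blocks of dimension $n_0$. Split time into phases of $2\tau$ rounds, where phase $q$ uses block $q\bmod S$. Draw independent uniformly random frames $U_q$ for all integers $q$. The cost of node $i$ is a sum over the blocks, defined as follows.

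- In round $t$ of phase $q$, the block of that phase carries $\varphi^i_{U_q}(x)-\alpha_t\langle U_q\mathbf 1_0,x\rangle$, where $\alpha_t=\frac\delta2\min\{t,2\tau-t\}$.
- During the $2\tau(S-1)$ rounds between phases $q-S$ and $q$, this block carries a convex combination that moves linearly from $\varphi^i_{U_{q-S}}$ to $\varphi^i_{U_q}$.

*Admissibility.* Lemma 4(a) gives (A1) and strong convexity. The interpolations change the gradient by at most $R/(\tau(S-1))\le\delta/2$ per round. The linear term changes it by at most $\delta/2$. Hence (A2) holds.

Let $\hat x$ equal $\alpha_tU_qy^\circ$ in the active block and zero elsewhere, so that $\|\hat x\|\le R/2$. By Lemma 4(b), $\nabla f_k^i(\hat x)$ is within $\rho\sqrt{|V|}$ of $\alpha_tU_q(H^iy^\circ-\mathbf 1_0)$. These vectors have mean zero. The unconstrained minimizer is therefore within $\rho\sqrt{|V|}/\mu$ of $\hat x$. For small $\rho$ it lies in $\mathcal X$, and (A4) holds because $\alpha_t\beta<\Lambda$.

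*Hiding.* Fix a phase $q$. Condition on the learner's randomness and on all other frames. Consider a simulated run that differs from the real one only in the terms $\nabla\chi^i(U_q^\top x)$. Before phase $q$, these are replaced by zero. In round $t\le\tau$ of the phase, they are replaced by the function in Lemma 4(c) with $A=A_{t-1}$.

In this run, the action and the polls in round $t$ depend only on the columns of $U_q$ indexed by $A_{t-1}$. Earlier actions do not depend on $U_q$. By induction, given the uncovered columns, the others form a uniform frame in their orthogonal complement. So each column not yet uncovered has mean squared inner product at most $R^2/(n_0-|V|)$ with the current action.

At most $2\tau S$ rounds elapse from the first appearance of $U_q$ to round $\tau$ of its phase. By Markov's inequality and a union bound, all these inner products are at most $\rho/2$ in magnitude with probability at least
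$$1-\frac{8\tau S|V|R^2}{\rho^2(n_0-|V|)}.$$
This is at least $1/2$ for large $n_0$. On this event, Lemma 4(c) shows that the simulated and real runs coincide.

*Error.* On the same event, for $\tau/2\le t\le\tau$ and small $\rho$, hardness gives
$$\|x_k-x_k^\star\|\ge\alpha_t\eta-\rho\sqrt{|V|}\,(1+1/\mu)\ge\delta\tau\eta/8 .$$
These rounds make up at least a quarter of the phase. The expected squared error, averaged over the phase, is thus at least $(\delta\tau\eta)^2/512$. The errors are bounded, so the reverse Fatou lemma yields a fixed sequence of frames with the stated limit superior. ∎

*The deterministic version.* Let $N\ge2b$, and start from Design 1 with $G=1$. Call the $l$-th squared difference *link $l$*, and include it in $H^i$ only if node $i$ *owns* it. If every link is owned by at least half of the nodes, the verification of Design 1 is unchanged. In particular $\bar H\succeq\mu I$, $y^\circ$ is the same, and $\beta=0$.

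Use the construction above with $n_0\ge|V|+2\tau S$. The frame and the owners of each phase are now chosen while simulating the learner. Each column is chosen orthogonal to the earlier columns of its frame, and to the block components of all actions since that frame first entered the costs.

Split the first $\tau$ rounds of the phase into $\lceil\ell/2\rceil$ stages of $\lfloor N/(2b)\rfloor$ rounds. Choose column $l-1$ at the start of stage $l$. At the end of that stage, give link $l$ to all nodes not polled during it. There are at least $N/2$ of them. After the last stage, choose the remaining columns and give the remaining links to every node.

These choices are consistent with the responses already given. Before the phase, $U_q^\top x=0$, so the responses depend on neither the frame nor the owners. In stage $l$, a polled node does not own link $l$. Its function $\chi^i$ therefore splits into a function of coordinates $0,\dots,l-1$ and a function of the later coordinates. The later coordinates of the action are zero, so the response depends only on choices already made.

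Throughout the first $\tau$ rounds, the actions vanish on at least $\ell/2$ chain coordinates. The error estimate above therefore holds with $\eta=1/(3\sqrt2\,\mu)$. Since the learner is deterministic, the simulation defines a fixed sequence of costs. ∎

## References

[1] A. S. Bedi, P. Sarma, and K. Rajawat, "Tracking moving agents via inexact online gradient descent algorithm," arXiv:1710.05133, 2017.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[3] A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro, "Online optimization in dynamic environments: Improved regret rates for strongly convex problems," *IEEE CDC*, 2016.

[4] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," *J. Optim. Theory Appl.*, 2021.

[5] T. Kamijima, N. Marumo, and A. Takeda, "Accelerated proximal gradient method for non-strongly convex time-varying optimization," arXiv:2610.11425, 2026.

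[6] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Oper. Res.*, 2015.

[7] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," arXiv:2108.07356, 2021.

[8] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *STOC*, 2017.

[9] G. Lan, Z. Li, and Y. Zhou, "A unified variance-reduced accelerated gradient method for convex optimization," *NeurIPS*, 2019.

[10] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NIPS*, 2016.

[11] I. Mavrothalassitis, S. Skoulakis, L. T. Dadi, and V. Cevher, "Efficient continual finite-sum minimization," arXiv:2406.04731, 2024.

[12] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," *NIPS*, 2011.

[13] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," *NIPS*, 2014.

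[14] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," *ICML*, 2017.

[15] A. Cutkosky and F. Orabona, "Momentum-based variance reduction in non-convex SGD," *NeurIPS*, 2019.

[16] Z. Li, S. Hanzely, and P. Richtárik, "ZeroSARAH: Efficient nonconvex finite-sum optimization with zero full gradient computation," preprint, 2021.

[17] K. Oko, S. Akiyama, T. Murata, and T. Suzuki, "Versatile single-loop method for gradient estimator: First and second order optimality, and its application to federated learning," arXiv:2209.00361, 2022.

[18] H. D. Patterson, "Sampling on successive occasions with partial replacement of units," *J. Roy. Statist. Soc. B*, 1950.
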